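\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}

\title{\LARGE\bf A sharp threshold for the compatibility between the adiabatic and the rotating wave approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-level quantum systems driven by chirped pulses of amplitude $\eta$ and duration $1/(\eta\epsilon)$, with rationally independent carrier frequencies. Let $N=N(\eta)$ be the lowest order of a multiphoton resonance met during the chirp. For every $\delta>0$ and $\epsilon\ge\eta^{(1-\delta)N}$, the terms neglected by the rotating wave approximation act as a slowly varying correction of size $\eta$. Under a gap condition, adiabatic following then holds up to phases. For Diophantine frequencies this allows $\eta$ to be a negative power of $\log(1/\epsilon)$. For two transversally chirped frequencies and under the gap condition, the range extends to $\epsilon\ge\eta^{(2-\delta)N}$. A three-level ladder driven by two real fields shows that the constant $2$ is optimal: for every sufficiently slower sweep, adiabatic following breaks down at an intermediate time.
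\end{abstract}

\section{INTRODUCTION}

Explicit control laws for the bilinear Schr\"odinger equation
\begin{equation}\label{bil}
i\frac{d\psi}{dt}=\Big(H_0+\sum_j u_jH_j\Big)\psi,\qquad \psi\in\C^n,\quad u_j\in\R,
\end{equation}
are often obtained in two steps. One takes nearly resonant controls of small amplitude $\eta$ and discards the oscillating terms. This is the rotating wave approximation (RWA). One then varies the amplitudes and the frequencies over a time $1/(\eta\epsilon)$ and applies the adiabatic theorem. The second step needs the first to be valid over a long time, so one has to determine for which pairs $(\eta,\epsilon)$ the procedure is correct.

Augier, Boscain and Sigalotti \cite{ABS19} proved that it is correct for $\eta=\epsilon^\alpha$ with $\alpha>1$, under a gap condition and with error $O(\epsilon^{\min(1,\alpha-1)})$. In \cite{ABS22} they treated multi-frequency pulses and eigenvalue crossings, still for $\alpha>1$. The bound of Burgarth, Facchi, Gramegna and Yuasa \cite[Lemma 1]{BFGY} gives the error $O(\eta/\epsilon)$ without a gap. For one carrier swept over a fixed band, higher-order averaging was used by Robin, Augier, Boscain and Sigalotti \cite{RABS} for two levels, and by Liang, Boscain and Sigalotti \cite{LBS} for $n$ levels. All these estimates require $\epsilon$ to be larger than a fixed power of $\eta$.

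Two other lines of work are close to ours. For quasi-periodic systems with \emph{constant} Diophantine frequencies, effective Hamiltonians are valid over stretched exponential times \cite{JRV,EHD,GL}. For finitely differentiable drives, polynomial times are shown to be almost optimal in \cite{GL2}, using drives that change with the small parameter. A chirp, however, in general moves the frequencies through exact resonances. In adiabatic Floquet theory \cite{GJ,HKK,Wei}, it is well understood at a physical level that resonances create narrow avoided crossings, and that these spoil sweeps which are too slow.

The purpose of this article is to locate the transition. To a system with rationally independent frequencies we attach an order $N(\eta)$, which tends to infinity as $\eta\to0$. We prove that the two approximations are compatible, once the Hamiltonian is corrected by a slow term of size $\eta$, for $\epsilon\ge\eta^{(1-\delta)N}$. For two frequencies, under gap and transversality conditions, we reach $\epsilon\ge\eta^{(2-\delta)N}$. We then prove a matching negative result for fixed pulse shapes on a three-level ladder. When the ratio of its two frequencies is badly approximable, the transition takes place at
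\[
\log(1/\epsilon)\asymp\eta^{-1/2}\log(1/\eta).
\]
As an application, for Diophantine spectral gaps, the single-input chirped pulse of \cite{ABS22} inverts an $n$-level system in time $T$ with error $1/T$ up to a power of $\log T$. The estimates of \cite{ABS19,ABS22} give $T^{-1/3}$.

The proofs use the Floquet lattice \cite{Shirley}, Bloch's equation for effective Hamiltonians \cite{Bloch}, and Siegel's observation that small divisors are far apart \cite{Siegel}. The constant $2$ is the one suggested by the Landau--Zener formula. The main difficulty is to bound from below the strength of a resonance whose order tends to infinity (Proposition~\ref{coupling}). We do not determine the exact threshold for three or more frequencies. The negative result concerns approximation uniformly in time, as in \cite{ABS19}, and not the final state alone.

\section{NOTATIONS}

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^*$ for the adjoint of $A$, and $e_j$ for the canonical basis vectors. For $k\in\Z^d$ we set $|k|=\sum_j|k_j|$. The positive constants $c,C$ may change from line to line. These constants, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $\eta$, $\epsilon$ or time. We always assume that $0<\epsilon\le1$. The expression ``$\eta$ small'' refers to a bound independent of $\epsilon$.

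A vector $\beta\in\R^d$ is \emph{rationally independent} if $k\cdot\beta\ne0$ for every $k\in\Z^d\setminus\{0\}$. It is \emph{Diophantine of exponent} $\kappa\ge0$ if $|k\cdot\beta|\ge c|k|^{-\kappa}$ for every such $k$. Almost every $\beta$ is Diophantine of every exponent $\kappa>d-1$.

\section{GENERAL FRAMEWORK AND MAIN RESULTS}

\subsection{Problem formulation}

\subsubsection{Rotating frame}

Fix a finite set $F=-F\subset\Z^d$ containing $0$, and $\beta\in\R^d$ such that $k\cdot\beta\neq0$ for $k\in F\setminus\{0\}$. Fix $h\in C^\infty([0,1],\R^d)$ and $V_k\in C^\infty([0,1],\C^{n\times n})$, with $V_{-k}=V_k^*$ and $V_k=0$ for $k\notin F$. In a rotating frame and in the variable $\tau=\eta\epsilon t\in[0,1]$, the equations of interest take the form
\begin{equation}\label{main}
i\epsilon X'(\tau)=\sum_{k\in F}V_k(\tau)e^{ik\cdot\theta(\tau)}X(\tau),\qquad
\theta(\tau)=\frac{\beta\tau}{\eta\epsilon}+\frac{h(\tau)}{\epsilon}.
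\end{equation}
The class studied in \cite{ABS19} is obtained by taking $\eta=\epsilon^\alpha$ and one phase $\theta_j$ for each entry above the diagonal. The RWA keeps only $H:=V_0$. We measure the discarded part by $B(\tau)=\sum_{k\ne0}\|V_k(\tau)\|$.

Let $\Phi(\tau)$ be the flow of \eqref{main}. For a Hermitian matrix function $G$, let $\Phi_G(\tau)$ be the flow of $i\epsilon X'=GX$. We shall use the condition
\begin{equation}\tag{GAP}\label{gap}
H(\tau)\text{ has simple eigenvalues for every }\tau\in[0,1].
\end{equation}
When it holds, let $P_1(\tau),\dots,P_n(\tau)$ be the eigenprojectors of $H(\tau)$, ordered by eigenvalue, and define the \emph{leakage}
\[
\ell(\tau)=\max_a\|\Phi(\tau)P_a(0)-P_a(\tau)\Phi(\tau)\|.
\]
It is small exactly when the eigenvectors of $H$ are followed up to phases. For $d=2$ we shall also use the transversality condition
\begin{equation}\tag{TR}\label{tr}
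\det(\beta,h''(\tau))\neq0\quad\text{for every }\tau\in[0,1].
\end{equation}
It says that the chirp changes the ratio of the two frequencies.

\subsubsection{Resonances}

Fix $\Gamma\ge1$ such that $\sum_{k,b}|(V_k(\tau))_{ab}|\le\Gamma$ for all $a$ and $\tau$. Set
\[
\xi_k(\tau)=\epsilon\,k\cdot\theta'(\tau)=\frac{k\cdot\beta}{\eta}+k\cdot h'(\tau).
\]

\begin{defi}
A \emph{site} is a pair $x=(a,k)$, where $a$ is one of the $n$ levels and $k\in\Z^d$. Two distinct sites $(a,k)$ and $(b,l)$ are \emph{adjacent} if $(V_{k-l})_{ab}\not\equiv0$. The \emph{depth} $|x|\in\{0,1,\dots,\infty\}$ is the graph distance from $x$ to the set of sites with $k=0$.

Let $I\subset[0,1]$ be a compact interval of positive length. A vector $k\ne0$ is \emph{$I$-resonant} if $\min_I|\xi_k|\le10\Gamma$. We set
\[
N_I=N_I(\eta)=\inf\{|(a,k)|:\ k\text{ is $I$-resonant},\ a\text{ any level}\},\qquad N=N_{[0,1]},
\]
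with the conventions $\inf\emptyset=\infty$ and $\eta^\infty=0$.
\end{defi}

Every resonant vector satisfies
\begin{equation}\label{res}
|k\cdot\beta|\le C\eta|k|,
\end{equation}
and every site satisfies $|(a,k)|\ge c|k|$. Hence $N\ge2$ for $\eta$ small, and $N\to\infty$ if $\beta$ is rationally independent. If $\beta$ is Diophantine of exponent $\kappa$, then
\begin{equation}\label{dio}
N\ge c\,\eta^{-1/(\kappa+1)}.
\end{equation}
Under \eqref{tr} we have $|k\cdot\beta|+|k\cdot h''(\tau)|\ge c|k|$. Thus, for $\eta$ small, every resonant $k$ satisfies
\begin{equation}\label{speed}
|\xi_k'(\tau)|\ge c|k|\quad\text{on }[0,1].
\end{equation}

\subsection{Main results}

\subsubsection{Adiabatic approximation results}

\begin{teo}\label{T1}
Let $\beta$ be rationally independent and $\delta\in(0,1)$. For $\eta$ small and every $\epsilon\in(0,1]$, there is a smooth Hermitian function $\tilde H$, depending on $(\eta,\epsilon)$, such that $\|\tilde H-H\|_{C^2}\le C\eta$ and, for every $\tau\in[0,1]$,
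\begin{equation}\label{est1}
\|\Phi(\tau)-\Phi_{\tilde H}(\tau)\|\le C\Big(\eta\big(\epsilon+B(0)+B(\tau)\big)+\frac{\eta^{(1-\delta)N}}{\epsilon}\Big).
\end{equation}
If moreover \eqref{gap} holds, then
\begin{equation}\label{est2}
\ell(\tau)\le C\Big(\epsilon+\eta\big(B(0)+B(\tau)\big)+\frac{\eta^{(1-\delta)N}}{\epsilon}\Big).
\end{equation}
\end{teo}

If $\beta$ is Diophantine of exponent $\kappa$, the last term is $O(\eta)$ as soon as
\[
\epsilon\ge\exp\big(-c\,\eta^{-1/(\kappa+1)}\log(1/\eta)\big).
\]
If $d=1$, then $N=\infty$ for $\eta$ small, and no relation between $\eta$ and $\epsilon$ is needed. The correction $\tilde H-H$ contains the Bloch--Siegert shift. Dropping it costs $O(\eta/\epsilon)$, which is the term $\epsilon^{\alpha-1}$ of \cite{ABS19}. For rationally dependent $\beta$ we only recover the known bound $\|\Phi-\Phi_H\|\le C\eta/\epsilon$ (see Section~\ref{secred}).

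\begin{teo}\label{T2}
Let $d=2$, let $\beta$ be rationally independent, and assume \eqref{gap} and \eqref{tr}. Let $\delta\in(0,1)$. For $\eta$ small, every $\epsilon\in(0,1]$ and every $\tau\in[0,1]$,
\[
\|\Phi(\tau)-\Phi_{\tilde H}(\tau)\|\le C\Big(\eta+\frac{\eta^{(1-\delta)N}}{\sqrt\epsilon}\Big),\qquad
\ell(\tau)\le C\Big(\epsilon+\eta+\frac{\eta^{(1-\delta)N}}{\sqrt\epsilon}\Big).
\]
\end{teo}

\subsubsection{Application to three-level systems}

Consider three levels, labelled $0,1,2$, with energies $E_1<E_0<E_2$. For $j=1,2$, the middle level $0$ is coupled to the level $j$ by the real control
\[
u_j(t)=2\eta\,v_j(\eta\epsilon t)\cos\Big((E_0-E_j)t+\frac{\phi_j(\eta\epsilon t)}{\epsilon}\Big),\qquad v_j,\phi_j\in C^\infty([0,1],\R).
\]
This is \eqref{bil} with $H_0=\mathrm{diag}(E_0,E_1,E_2)$ and $H_j=e_0e_j^*+e_je_0^*$. In the variables $X_0=e^{iE_0t}\psi_0$ and $X_j=e^{i(E_jt-\phi_j/\epsilon)}\psi_j$, it becomes
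\begin{equation}\label{ladder}
i\epsilon X'=\begin{pmatrix}
0&v_1(1+e^{i\theta_1})&v_2(1+e^{i\theta_2})\\
v_1(1+e^{-i\theta_1})&\phi_1'&0\\
v_2(1+e^{-i\theta_2})&0&\phi_2'
\end{pmatrix}X,
\end{equation}
with $\beta_j=2(E_0-E_j)$ and $h_j=2\phi_j$. This equation has the form considered in \cite{ABS19}. Notice that $\beta_1>0>\beta_2$. We write $P_+$ and $P_-$ for the projectors of the largest and the smallest eigenvalue of $H$.

\begin{teo}\label{T3}
Assume that \eqref{ladder} satisfies \eqref{gap} and \eqref{tr}, and that $\beta_1/\beta_2$ is irrational. Let $J\subset(0,1)$ be a compact interval of positive length on which $v_1,v_2>0$, and let $\delta\in(0,1)$. For $\eta$ small, $N_J$ is finite, and for every
\[
0<\epsilon\le\eta^{(2+\delta)N_J}
\]
there are times $\tau_1<\tau_2$ such that every solution of norm one satisfies
\begin{equation}\label{swap}
\|P_+(\tau_2)X(\tau_2)\|=\|P_-(\tau_1)X(\tau_1)\|+O(\eta).
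\end{equation}
In particular, $\max_{[0,1]}\ell\ge1/\sqrt2-C\eta$.
\end{teo}

\begin{cor}\label{sharp}
Consider \eqref{ladder} with $\beta_1/\beta_2$ irrational, $v_1=v_2=\sin\pi\tau$ and $\phi_1'=-\phi_2'=2\tau-1$. Let (A) be the estimate $\max\ell\le C(\epsilon+\eta)$, and (B) the estimate $\max\ell\ge1/\sqrt2-C\eta$.
\begin{enumerate}
\item There is a sequence $\eta\to0$ along which $N$ is finite and the following holds. For every $\delta\in(0,1)$ and $\eta$ small, (A) holds if $\epsilon\ge\eta^{(2-\delta)N}$, and (B) holds if $\epsilon\le\eta^{(2+\delta)N}$.
\item If $\beta_1/\beta_2$ is badly approximable, that is, if $\beta$ is Diophantine of exponent $1$, there are $c_1,c_2>0$ such that, for all small $\eta$, (A) holds if $\epsilon\ge\eta^{c_1/\sqrt\eta}$ and (B) holds if $\epsilon\le\eta^{c_2/\sqrt\eta}$.
\end{enumerate}
\end{cor}

\section{APPROXIMATION RESULTS}

\subsection{Variation formula and adiabatic theorem}

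We use two classical facts. If $G$ is Hermitian and $i\epsilon Y'=GY+O(\gamma)$ on $[0,1]$, the variation formula gives $Y(\tau)=\Phi_G(\tau)Y(0)+O(\gamma/\epsilon)$. The second fact is the following.

\begin{prop}[Adiabatic theorem \cite{Kato,Teufel}]\label{adiab}
Let $G$ be a $C^2$ Hermitian function on $[0,1]$ with simple eigenvalues $\lambda_a$, and unit eigenvectors $\varphi_a$ such that $\varphi_a^*\varphi_a'=0$. Then $\|\Phi_G-\Upsilon_G\|\le C\epsilon$ on $[0,1]$, where
\[
\Upsilon_G(\tau)=\sum_ae^{-\frac i\epsilon\int_0^\tau\lambda_a}\varphi_a(\tau)\varphi_a(0)^*.
\]
The constant depends only on $n$, on a bound for $\|G\|_{C^2}$ and on a lower bound for the gaps.
\end{prop}

\subsection{Effective Hamiltonian}

An \emph{array} is a finitely supported family $w=(w_k)_{k\in\Z^d}$ of $n\times n$ matrices. For $x=(a,k)$, we write $w_x$ for the row $a$ of $w_k$, and $\xi_x=\xi_k$. Set
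\[
(\xi w)_k=\xi_kw_k,\qquad(\V w)_k=\sum_lV_{k-l}w_l,\qquad\langle w,\tilde w\rangle_l=\sum_kw_k^*\tilde w_{k+l}.
\]
For arrays supported on sites of finite depth and $1\le\sigma\le2$, set $\|w\|_\sigma=\sum_x\sigma^{|x|}\|w_x\|$. The absolute row and column sums of $\V$ are at most $\Gamma$, so that $\|\V w\|_\sigma\le2\Gamma\|w\|_\sigma$. Let $\iota$ be the array equal to $\Id$ at $k=0$ and to zero elsewhere.

In this subsection and the next two, $I$ is a compact interval and $L$ is an integer with $2\le L\le N_I$. The constants and the smallness conditions on $\eta$ do not depend on $I$ or $L$.

\begin{lem}\label{bloch}
For $\eta$ small there are an array $w$ supported on $\{|x|<L\}$, an array $r$ supported on $\{|x|=L\}$ and a Hermitian matrix $K$, all smooth in $\tau\in I$, such that
\begin{equation}\label{eig}
(\xi+\V)w=wK+r,\qquad\langle w,w\rangle_0=\Id.
\end{equation}
For every $j\ge0$,
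\[
\|(w-\iota)^{(j)}\|_{3/2}+\|r^{(j)}\|_{3/2}+\|(K-H)^{(j)}\|\le C_j\eta.
\]
For $j=0$ the right-hand side can be replaced by $C\eta B(\tau)$. If the $V_k$ are real, so are $w$, $r$ and $K$.
\end{lem}

\begin{proof}
Let $\Pi$ be the restriction to $\{0<|x|<L\}$. On this set $|\xi_x|>10\Gamma$. We look for $\hat w=\Pi\hat w$ such that
\[
\xi\hat w=\Psi(\hat w):=\hat w\big(H+(\V\hat w)_0\big)-\Pi\V(\iota+\hat w).
\]
We have $\|H\|\le\Gamma$ and $\|(\V\hat w)_0\|\le\Gamma\|\hat w\|_\sigma$. On the unit ball of $\|\cdot\|_\sigma$, the differential of $\Psi$ thus has norm at most $5\Gamma$, and that of $\xi^{-1}\Psi$ at most $1/2$. The array $\Psi(0)$ is supported at depth one, where $|\xi_x|\ge c/\eta$. The contraction principle gives a solution with $\|\hat w\|_2\le C\eta B(\tau)$. It is smooth by the implicit function theorem.

We prove by induction on $j$ that $\|\hat w^{(j)}\|_\sigma\le C_{j,\sigma}\eta$ for every $\sigma<2$. Differentiating the equation $j$ times gives
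\[
\big(1-\xi^{-1}D\Psi(\hat w)\big)\hat w^{(j)}=-\xi^{-1}\Pi\V^{(j)}\iota+\xi^{-1}\mathcal R_j,
\]
where each term of $\mathcal R_j$ is linear or quadratic in $\hat w,\dots,\hat w^{(j-1)}$. The coefficients of these terms are bounded, except for the derivatives of $\xi_x$, which are $O(|x|)$. The factor $|x|$ is absorbed by using the induction hypothesis with a larger $\sigma$. The right-hand side is therefore $O(\eta)$, as required.

Finally, set
\[
\Omega=(\Id+\langle\hat w,\hat w\rangle_0)^{1/2},\qquad w=(\iota+\hat w)\Omega^{-1},\qquad K=\Omega\big(H+(\V\hat w)_0\big)\Omega^{-1},
\]
and let $r$ be the restriction of $\V\hat w\,\Omega^{-1}$ to depth $L$. Then \eqref{eig} and the estimates hold. Moreover $K=\langle w,(\xi+\V)w\rangle_0$, which is Hermitian.
\end{proof}

From now on $\eta$ is small enough that $\|K\|\le2\Gamma$.

\subsection{Small divisors}

The next lemma says that each step in the graph gains almost a full factor $\eta$. No Diophantine condition is needed.

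\begin{lem}\label{decay}
Let $\beta$ be rationally independent and $\delta\in(0,1)$. For $\eta$ small, $\|w_x\|\le\eta^{(1-\delta)|x|-n}$ for every site $x$. If $I=[0,1]$, then also $\|w_x'\|\le C\eta^{(1-\delta)|x|-n}$.
\end{lem}

\begin{proof}
By \eqref{eig}, $\|w_x\|\le1$ for all $x$. For $0<|x|<L$, the same equation gives
\[
\|w_x\|\le\frac{\Gamma}{|\xi_x|-3\Gamma}\max_{y\sim x}\|w_y\|\le\frac{2\Gamma}{|\xi_x|}\max_{y\sim x}\|w_y\|,
\]
where $y\sim x$ denotes adjacency and $2\Gamma/|\xi_x|\le1/5$. Start from such a site $x_0=x$ with $w_x\ne0$, and move repeatedly to a neighbour attaining the maximum. The norms increase strictly, so the sites $x_0,x_1,\dots$ are distinct. The path reaches depth zero, after at least $|x|$ steps. Hence
\begin{equation}\label{prod}
\|w_x\|\le\prod_{j=0}^{|x|-1}\frac{2\Gamma}{|\xi_{x_j}|}.
\end{equation}

Fix an integer $D\ge2n/\delta$. Among $D$ consecutive sites of the path, the $\Z^d$-components differ by vectors $l$ in a fixed finite set. By rational independence, there is $c_D>0$ such that $|\xi_l|\ge2c_D/\eta$ for every nonzero $l$ in this set, if $\eta$ is small. The sites of the block with $|\xi_{x_j}|<c_D/\eta$ therefore have the same $\Z^d$-component, and there are at most $n$ of them. It follows that at least $(1-\delta/2)|x|-n$ factors in \eqref{prod} are bounded by $2\Gamma\eta/c_D\le\eta^{1-\delta/2}$. This proves the first estimate.

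For the second, apply the first with $\delta/2$, together with Lemma~\ref{bloch} and the interpolation inequality $\|f'\|_\infty\le C_j\|f\|_\infty^{1-1/j}\|f\|_{C^j}^{1/j}$ on $[0,1]$, for some $j\ge2/\delta$.
\end{proof}

\subsection{Averaging of the dynamics}\label{secred}

Set $W=\sum_kw_ke^{ik\cdot\theta}$, $W_1=\sum_kw_k'e^{ik\cdot\theta}$ and $R=\sum_kr_ke^{ik\cdot\theta}$. By \eqref{eig},
\[
i\epsilon W'=\Big(\sum_kV_ke^{ik\cdot\theta}\Big)W-WK-R+i\epsilon W_1.
\]
Let $X$ be a solution of \eqref{main} of norm one, and set $Y=W^*X$. Then
\begin{equation}\label{red}
i\epsilon Y'=KY+R^*X+i\epsilon W_1^*X,\qquad Y=X+O(\eta B(\tau)).
\end{equation}
With $L=2$, this gives $i\epsilon Y'=HY+O(\eta)$. Thus $\|\Phi-\Phi_H\|\le C\eta/\epsilon$ for every admissible $\beta$. This bound, which also follows from \cite{BFGY}, contains the main estimate of \cite{ABS19}.

To go further, we introduce the Fourier coefficients $q_l=\langle r,w\rangle_l$ of $R^*W$ and $p_l=\langle w',w\rangle_l$ of $W_1^*W$. They vanish for $|l|>CL$. We have $q_0=0$, because $r$ and $w$ are supported on disjoint sets of sites. We also have $p_0^*=-p_0$, because $\langle w,w\rangle_0$ is constant. Finally, inserting \eqref{eig} in the identity
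\[
\langle w,(\xi+\V)w\rangle_l-\langle(\xi+\V)w,w\rangle_l=\xi_l\langle w,w\rangle_l
\]
gives
\begin{equation}\label{comm}
\xi_l\langle w,w\rangle_l+[K,\langle w,w\rangle_l]=q_{-l}^*-q_l.
\end{equation}

\begin{lem}\label{small}
Let $\beta$ be rationally independent, $\delta\in(0,1)$ and $\rho=\eta^{(1-\delta)L}$. For $\eta$ small and $L$ larger than a constant,
\[
\sup_I\|R\|+\sum_l\sup_I\|q_l\|+\sup_I\|WW^*-\Id\|\le\rho.
\]
If $I=[0,1]$, then also $\sum_l\|q_l'\|_\infty+\sum_{l\ \mathrm{resonant}}\|p_l\|_\infty\le\rho$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{decay} with $\delta/2$, and put $\rho_0=\eta^{(1-\delta/2)L-2n-1}$. Each $r_x$ is a combination of rows of $w$ of depth $L-1$. Hence $r_x=O(\rho_0)$, and $r_x'=O(\rho_0)$ if $I=[0,1]$.

The graph is invariant under translations of $\Z^d$. Translating by $l$ a shortest path to $(a,k)$, we find a site $(b,l)$ at distance $|(a,k)|$ from $(a,k+l)$. If $l$ is $I$-resonant, it follows that $|(a,k)|+|(a,k+l)|\ge L$. Each term $w_{(a,k)}^*w_{(a,k+l)}$ of $\langle w,w\rangle_l$ is then $O(\rho_0)$. The same holds for the terms of $p_l$ if $I=[0,1]$.

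If $l\neq0$ is not $I$-resonant, the map $\xi_l+[K,\cdot\,]$ has an inverse of norm at most $1$. By \eqref{comm}, $\|\langle w,w\rangle_l\|\le\|q_l\|+\|q_{-l}\|$.

Now $W^*W-\Id=\sum_{l\ne0}\langle w,w\rangle_le^{il\cdot\theta}$, and this matrix has the same norm as $WW^*-\Id$. All the quantities in the statement are therefore bounded by $CL^{2d}\rho_0$, which is at most $\rho$ for $L$ large.
\end{proof}

Writing $X=WY+O(\rho)$ in \eqref{red}, we obtain
\begin{equation}\label{red2}
i\epsilon Y'=\Big(K+\sum_{l\ne0}q_le^{il\cdot\theta}\Big)Y+O(\epsilon\eta+\rho^2).
\end{equation}

\subsection{Perturbation of an adiabatic trajectory}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $I=[0,1]$ and $L=N$. If $N=\infty$, take instead $L$ so large that Lemma~\ref{small} applies and $\rho\le\eta\epsilon^2$. Set $\tilde H=K+i\epsilon p_0$. This matrix is Hermitian, and Lemma~\ref{bloch} gives
\begin{equation}\label{close}
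\|\tilde H-H\|_{C^2}\le C\eta,\qquad\|\tilde H(\tau)-H(\tau)\|\le C\eta(\epsilon+B(\tau)).
\end{equation}
Let $\mathcal N$ be the set of nonzero nonresonant vectors. By \eqref{red} and Lemma~\ref{small},
\[
i\epsilon Y'=\tilde HY+i\epsilon\sum_{l\in\mathcal N}p_le^{il\cdot\theta}Y+O(\rho).
\]
For $l\in\mathcal N$, let $S_l$ solve $\xi_lS_l+[K,S_l]=-ip_l$. Then $\|S_l\|\le\|p_l\|$ and $\|S_l'\|\le\|p_l'\|+C|l|\|p_l\|$. The weighted estimates of Lemma~\ref{bloch} yield $\sum_l(\|S_l\|+\|S_l'\|)\le C\eta$. Set $\tilde Y=Y-\epsilon\sum_{l\in\mathcal N}S_le^{il\cdot\theta}Y$. We find
\[
i\epsilon\tilde Y'-\tilde H\tilde Y=\epsilon\sum_{l\in\mathcal N}\big(ip_l+\xi_lS_l+[K,S_l]\big)e^{il\cdot\theta}Y+O(\epsilon^2\eta+\rho)=O(\epsilon^2\eta+\rho).
\]
Since $\tilde Y=X+O(\eta(\epsilon+B(\tau)))$, the variation formula gives \eqref{est1}.

Under \eqref{gap}, Proposition~\ref{adiab} applies to $\tilde H$ with a uniform constant. By \eqref{close}, the eigenprojectors of $\tilde H(\tau)$ and $H(\tau)$ differ by $O(\eta(\epsilon+B(\tau)))$. This proves \eqref{est2}.
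\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By Theorem~\ref{T1} we may assume that $L=N$ is finite. We use Lemma~\ref{small} with $\rho=\eta^{(1-\delta/2)L}$. We may also assume that $\epsilon\ge\rho^2$, since otherwise the estimates are trivial.

Let $\lambda_a,\varphi_a$ be the eigenpairs of $K$, as in Proposition~\ref{adiab}. Set $y=\Phi_K^*Y$, $y_a=\varphi_a(0)^*y$ and $q_l^{ab}=\varphi_a^*q_l\varphi_b$. From \eqref{red2} and $\Phi_K=\Upsilon_K+O(\epsilon)$ we get
\[
y_a'=-\frac i\epsilon\sum_{l\ne0}\sum_bq_l^{ab}e^{i\chi_{lab}}y_b+O\Big(\eta+\rho+\frac{\rho^2}{\epsilon}\Big),\qquad
\epsilon\chi_{lab}'=\xi_l+\lambda_a-\lambda_b.
\]
In particular $\|y'\|\le C(1+\rho/\epsilon)\le C/\sqrt\epsilon$.

Fix $l,a,b$ with $0<|l|\le CL$, and put $\Delta=\xi_l+\lambda_a-\lambda_b$. If $l$ is not resonant, then $|\Delta|\ge1$ and $|\Delta'|\le CL$. If $l$ is resonant, then $|l|$ is large by \eqref{res}, so that $|\Delta'|\ge1$ by \eqref{speed}. In both cases $\{|\Delta|<\sqrt\epsilon\}$ is a possibly empty interval of length at most $2\sqrt\epsilon$. On its complement, $1/\Delta$ has supremum and total variation at most $CL/\sqrt\epsilon$, and $\int1/|\Delta|\le C\log(e/\epsilon)$.

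We bound the integrand directly on the interval and integrate by parts on its complement. This gives
\[
\Big|\frac1\epsilon\int_0^\tau q_l^{ab}e^{i\chi_{lab}}y_b\Big|\le C\|q_l\|_{C^1}\frac{L+\log(e/\epsilon)}{\sqrt\epsilon}.
\]
Since $\log(e/\epsilon)\le CL\log(1/\eta)$, summing over $l$ and $b$ yields
\[
\|y(\tau)-y(0)\|\le C\eta+\frac{C\rho L\log(1/\eta)}{\sqrt\epsilon}\le C\Big(\eta+\frac{\eta^{(1-\delta)L}}{\sqrt\epsilon}\Big).
\]
As $Y=X+O(\eta)$ and $\Phi_K=\Phi_{\tilde H}+O(\eta)$, the first estimate follows. Proposition~\ref{adiab} then gives the second.
\end{proof}

\subsection{Families of systems}\label{family}

The constants in Theorem~\ref{T1} depend only on $n,d,F,\beta,\delta,\Gamma$, on bounds for finitely many derivatives of $h$ and of the $V_k$, and, for \eqref{est2}, on a lower bound for the gaps. The theorem and \eqref{dio} therefore hold uniformly over any family of systems sharing these data.

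\section{CONTROL OF MULTILEVEL SYSTEMS}

In Sections~\ref{first}--\ref{rabi} we work under the assumptions of Theorem~\ref{T3}.

\subsection{The first resonance of the ladder}\label{first}

The graph of \eqref{ladder} is the square lattice with subdivided edges. We identify the site $(0,l)$ with the \emph{vertex} $l\in\Z^2$. We identify $(j,l)$ with the \emph{edge} $\{l,l+e_j\}$, and call $l$ its lower end. The vertex $l$ has depth $2|l|-1$ if it has a positive coordinate, and $2|l|$ otherwise. The depth of an edge with lower end $l\ne0$ exceeds by one the smaller of the depths of its ends.

By \eqref{res}, a resonant vector $k$ satisfies $k_1,k_2\ge c|k|$, up to a global sign. The least depth of a site over $k$, or over $-k$, is then $2|k|-1$. Hence
\begin{equation}\label{Nm}
N_I=2m_I-1,\qquad\text{where } m_I=\inf\{|k|:\ k\text{ is $I$-resonant}\}.
\end{equation}

\begin{lem}\label{farey}
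As $\eta\to0$, $m_J\to\infty$ and $\eta m_J\to0$. If $\beta_1/\beta_2$ is badly approximable, then $m_J\le C\eta^{-1/2}$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{res}. Let $\omega=\beta+\eta h'$. By \eqref{tr}, the image of $J$ under $-\omega_1/\omega_2$ is an interval of length at least $c\eta$. It lies within $C\eta$ of the irrational number $\varrho=-\beta_1/\beta_2$. Let $\mathsf p/\mathsf q$ be a fraction with least denominator in this interval. Then $(\mathsf q,\mathsf p)$ is $J$-resonant, so $m_J\le C\mathsf q$.

The interval lies between two consecutive Farey fractions of order $\mathsf q-1$. Their denominators satisfy $\mathsf q_1+\mathsf q_2\ge\mathsf q$, and their distance is $1/(\mathsf q_1\mathsf q_2)$ \cite[Ch.~III]{HW}. This distance lies between $c\eta$ and $2/\mathsf q$. Both fractions thus tend to $\varrho$, so that $\min(\mathsf q_1,\mathsf q_2)\to\infty$ and $\eta\mathsf q\le C/\min(\mathsf q_1,\mathsf q_2)\to0$.

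Both fractions are within $C/(\mathsf q_1\mathsf q_2)$ of $\varrho$. If $\varrho$ is badly approximable, this forces $\mathsf q_1\asymp\mathsf q_2$, and hence $\mathsf q^2\le C/\eta$.
\end{proof}

Write $m=m_J$, and fix a $J$-resonant $k$ with $|k|=m$ and $k_1,k_2\ge cm$. By minimality, $k_1$ and $k_2$ are coprime. Let $I=\{\tau\in[0,1]:|\xi_k(\tau)|\le10\Gamma\}$. By \eqref{speed}, $I$ is an interval of length $O(1/m)$, and it meets $J$. For $\eta$ small, $I$ is contained in $(0,1)$, we have $v_1,v_2\ge c$ on $I$, and $\xi_k(I)=[-10\Gamma,10\Gamma]$.

For $l\in\Z^2$, define its \emph{layer} $s(l)=l_1+l_2$ and the integer
\[
\nu(l)=l_1k_2-l_2k_1=ml_1-s(l)k_1.
\]
Then $ml=s(l)k+\nu(l)(1,-1)$, and $\nu(l)=0$ only for $l\in\Z k$. Therefore, on $I$,
\begin{equation}\label{xi}
\xi_l=\mu\,\nu(l)+O(1)\quad\text{for }|l|\le2m,\qquad\text{where }\mu=\frac{\omega_1-\omega_2}{\eta m}\asymp\frac1{\eta m}\to\infty.
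\end{equation}
In particular $m_I=m$. We apply Lemma~\ref{bloch} on $I$ with $L=2m-1=N_J$.

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $K$, with real unit eigenvectors $\varphi_\pm$. Since $0<\lambda_+-\lambda_-\le4\Gamma$, there is $\tau_1\in I$ at which
\begin{equation}\label{exact}
\xi_k=\lambda_+-\lambda_-.
\end{equation}
The \emph{strength} of this resonance is the real number $g=\varphi_+^*q_{-k}\varphi_-$, evaluated at $\tau_1$.

\subsection{Strength of the resonance}

\begin{prop}\label{coupling}
For $\eta$ small, $|g|\ge(c\eta)^{L}$.
\end{prop}

\begin{proof}
Everything is evaluated at $\tau_1$. We write $g$ as a sum over walks from $0$ to $k$. We then show that the shortest walks all contribute with the same sign, and that they dominate the others.

\medskip\noindent\emph{Step 1: expansion over walks.}
Since $v_j\ge c$, testing $H$ on $\mathrm{span}(e_0,e_j)$ shows that its extreme eigenvalues lie on either side of $\phi_j'$, at distance at least $c$. The corresponding eigenvectors satisfy $(\lambda-\phi_j')\varphi_j=v_j\varphi_0$, so their component of index $0$ is bounded away from zero. Consider the real functions $f^\pm_x=w_x\varphi_\pm$ on the sites. By Lemma~\ref{bloch}, for $\eta$ small,
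\begin{equation}\label{ends}
\pm(\lambda_\pm-\phi_j')\ge c,\qquad|f^\pm_0|\ge c,
\end{equation}
where $f^\pm_0$ is the value at the vertex $0$.

The vertices of depth less than $L$ are those with $|l|<m$. At an edge $\mathsf e=\{l,l+e_j\}$ of depth less than $L$, equation \eqref{eig} reads
\[
v_jf^\pm_{\mathsf e}=-t^\pm_{\mathsf e}(f^\pm_l+f^\pm_{l+e_j}),\qquad t^\pm_{\mathsf e}=\frac{v_j^2}{\xi_l+\phi_j'-\lambda_\pm}.
\]
Here $|l|\le m$ and $l\ne\pm k$, so $t_{\mathsf e}^\pm=O(1)$ by \eqref{xi} and \eqref{ends}. Substituting in \eqref{eig} at a vertex with $0<|l|<m$ gives
\[
d_l^\pm f_l^\pm=\sum_{\mathsf e=\{l,\tilde l\},\ |\tilde l|<m}t_{\mathsf e}^\pm f^\pm_{\tilde l},\qquad d_l^\pm=\mu\nu(l)+O(1).
\]
Since $\mu$ is large, iterating this relation gives an absolutely convergent series. It expresses $f_l^\pm/f_0^\pm$ as a sum over the walks from $0$ to $l$ that stay in $\{0<|\cdot|<m\}$ after their start. A walk contributes the product of a factor $t^\pm_{\mathsf e}$ for each step and a factor $1/d^\pm$ for each vertex reached.

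By definition, $g=\sum_{(a,l)}(r_{(a,l)}\varphi_+)f^-_{(a,l-k)}$, the sum being over the sites of depth $L$. An edge of depth $L$ has an end in the layer $1-m$. Its translate by $-k$ is outside the support of $f^-$, so it does not contribute. A contributing vertex has $|l|=m$ and $|l-k|<m$, hence $s(l)>0$. Each of its neighbours $\tilde l$ with $|\tilde l|=m-1$ then has a positive coordinate, so the edge $\{l,\tilde l\}$ has depth $L-1$. Therefore
\[
g=-\sum_{|l|=m,\ |l-k|<m}\ \ \sum_{\mathsf e=\{l,\tilde l\},\ |\tilde l|<m}f^+_{\tilde l}\,t^+_{\mathsf e}\,f^-_{l-k}.
\]
We insert the two series, reversing the second walk and translating it by $k$. This gives
\begin{equation}\label{walks}
g=-f_0^+f_0^-\sum_\pi A(\pi).
\end{equation}
Here $\pi$ runs over the walks from $0$ to $k$ that stay in $\{0<|l|<m\}$ until they first reach $|l|=m$, and from then on stay in $\{0<|l-k|<m\}$ until their last point. Their interior vertices are not in $\Z k$. As $\nu(l-k)=\nu(l)$, the weight $A(\pi)$ is the product of
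\begin{itemize}
\item a factor $1/(\mu\nu(l)+O(1))$ for each visit to an interior vertex $l$;
\item a factor $v_j^2/(\mu\nu(l)+O(1))$ for each step along an edge $\{l,l+e_j\}$. The denominator is replaced by $\phi_j'-\lambda_+$ if $l=0$, and by $\phi_j'-\lambda_-$ if $l=k$.
\end{itemize}

\medskip\noindent\emph{Step 2: monotone walks.}
We call the steps $e_1,e_2$ \emph{up} and the steps $-e_1,-e_2$ \emph{down}. A walk is \emph{monotone} if all its steps are up. Every monotone walk from $0$ to $k$ occurs in \eqref{walks}.

Set $z(l)=1/(\mu|\nu(l)|)$ for $l\notin\Z k$, and $z(0)=z(k)=1$. Each layer $s\in\{0,\dots,m\}$ contains exactly one vertex $o_s$ with $-m/2\le\nu(o_s)<m/2$. An up step changes $\nu$ by $k_2$ or by $k_2-m$, so $(o_s)$ is a monotone walk from $0$ to $k$. The other vertices of the layer are $o_s+y(1,-1)$, and we call $y\in\Z$ the \emph{offset}. We record three facts.
\begin{enumerate}
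\item[(a)] In each layer, $z$ does not increase when the offset moves away from $0$, and $z\le C\eta$ at nonzero offset. Indeed, $\nu=\nu(o_s)+my$.
\item[(b)] For consecutive vertices $l,\tilde l$ of a walk, $z(l)z(\tilde l)\le C\eta$. Indeed, $|\nu(l)-\nu(\tilde l)|\ge cm$ and $z\le1$.
\item[(c)] We have $\sum_{s=0}^mz(o_s)^2\le C$ and $\sum_{s=1}^{m-1}z(o_s)\le2(1+\log m)/\mu=o(\log(1/\eta))$. Indeed, for $0<s<m$ the integers $\nu(o_s)\equiv-sk_1\pmod m$ are distinct and nonzero.
\end{enumerate}
For a large fixed constant $C$, put
\[
\Theta=\prod_{s=1}^{m-1}(1+Cz(o_s)),\qquad\mathsf v=v_1^{2k_1}v_2^{2k_2},\qquad Z=\sum_{\pi\text{ monotone}}\ \prod_{s=0}^{m}z(\pi_s)^2.
\]
By (c), $\Theta=\eta^{-o(1)}$. The walk $(o_s)$ alone gives $Z\ge(c\eta)^{2m-2}$.

In a monotone walk, each interior vertex $l$ is the lower end of the next edge. The two corresponding denominators have the same sign, and together they contribute $z(l)^2(1+O(z(l)))>0$. The denominator of the first edge is bounded, and negative by \eqref{ends}. All monotone walks thus have negative weight, and
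\begin{equation}\label{mono}
\Big|\sum_{\pi\text{ monotone}}A(\pi)\Big|\ge c\,\mathsf vZ/\Theta.
\end{equation}

\medskip\noindent\emph{Step 3: straightening.}
A \emph{skeleton} is a sequence of pairs $(l_s,\bar l_s)$ of vertices in the layer $s$, for $0\le s\le m$, such that $l_0=0$, $\bar l_m=k$, and each $l_{s+1}-\bar l_s$ is an up step. Define $j_s\ge0$ by $\bar l_s-l_s=\pm j_s(1,-1)$, and put $\zeta_s=\max(z(l_s),z(\bar l_s))^2$. We claim that, for prescribed $j_0,\dots,j_m$ with sum $j$,
\begin{equation}\label{straight}
\sum_{\text{skeletons}}\ \prod_{s=0}^m\zeta_s\le(2m+2)^jZ.
\end{equation}

Join $l_s$ to $\bar l_s$ by $j_s$ lateral moves $\pm(1,-1)$. The successive offsets form a sequence that starts and ends at $0$, with increments in $\{-1,0,1\}$. Since $(o_s)$ is monotone, one of the two up steps from any vertex has increment $0$.

Suppose that a lateral move joins the offsets $y$ and $y+1$, with $y\ge0$. Take the maximal run of consecutive terms larger than $y$ that contains one end of this move, and lower all these terms by one. For negative offsets we proceed symmetrically. The two increments bordering the run become $0$, and the others do not change. Hence up steps remain up steps, and at most one of them is modified. By (a), no value of $z$ decreases.

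After at most $j$ such operations, all lateral increments vanish. We are left with a monotone walk $\pi$ such that $z(\pi_s)^2\ge\zeta_s$ for all $s$. The skeleton is determined by $\pi$, by the signs of the $j$ lateral moves, and by the set of modified up steps, which has at most $j$ elements. So each $\pi$ arises at most $2^j(m+1)^j$ times. This proves \eqref{straight}.

\medskip\noindent\emph{Step 4: the other walks.}
For a walk with $n_*$ down steps, the product of the numerators $v_j^2$ is at most $\mathsf vC^{n_*}$. We attach to each step the denominator of its edge and that of its starting vertex, if this vertex is interior. In absolute value, an up step from $l$ then contributes at most $z(l)^2(1+Cz(l))$. A down step contributes at most $C\eta$, by (b).

Let $\bar l_s$ be the position of the walk at its last visit to the layer $s$. For $s<m$ the next step is up, and we call $l_{s+1}$ its endpoint. With $l_0=0$, this defines a skeleton. The steps from $\bar l_s$ to $l_{s+1}$ contribute in total at most $C\Theta\prod_{s=0}^mz(\bar l_s)^2$.

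The piece of the walk from $l_s$ to $\bar l_s$ has $n_s$ up steps and $n_s$ down steps, for some $n_s\ge j_s$. There are at most $16^{n_s}$ such pieces. If $n_s\ge1$, the piece contributes at most $z(l_s)^2(C\eta)^{n_s}$. This is because its first step is up when $s\ge1$, while $z(l_0)=1$.

We now multiply by $z(\bar l_s)^2$ and sum over the pieces with given ends. The result is at most
\begin{itemize}
\item $\zeta_s$ for the empty piece;
\item $C\eta\,z(o_s)^2\zeta_s$ for the nonempty pieces, when $j_s=0$;
\item $\eta^2(C\eta)^{j_s}\zeta_s$ when $j_s\ge1$, because one of $l_s,\bar l_s$ then has nonzero offset.
\end{itemize}
A walk is monotone exactly when all its pieces are empty. By \eqref{straight},
\[
\sum_{\pi\text{ not monotone}}|A(\pi)|\le C\,\mathsf v\,\Theta Z\Big[\prod_{s=0}^m\Big(1+C\eta\,z(o_s)^2+\eta^2\sum_{j\ge1}(C\eta m)^j\Big)-1\Big]\le C\eta\,\mathsf v\,\Theta Z.
\]
The last inequality uses (c) and $\eta m\to0$.

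Since $\eta\Theta^2\to0$, this is negligible compared with \eqref{mono}. From \eqref{ends} and \eqref{walks} we conclude that $|g|\ge c\,\mathsf vZ/\Theta\ge(c\eta)^{2m-1}$.
\end{proof}

\subsection{Breakdown of adiabatic following}\label{rabi}

\begin{proof}[Proof of Theorem~\ref{T3}]
We use Lemma~\ref{small} on $I$ with $\rho=\eta^{(1-\delta/5)L}$. Set $T=\pi/(2|g|)$ and $\tau_2=\tau_1+\epsilon T$. By Proposition~\ref{coupling}, $1\le T\le\eta^{-(1+\delta/5)L}$ for $\eta$ small. Put
\[
\gamma=\epsilon T+m\rho\,\epsilon T^2+\rho^2.
\]
Since $\epsilon\le\eta^{(2+\delta)L}$ and $L\to\infty$, we have $\gamma T\le3m\,\eta^{\delta L/5}\le\eta$. In particular $m\epsilon T\to0$. As $|\xi_k(\tau_1)|\le4\Gamma$ and $|\xi_k'|\le Cm$, it follows that $[\tau_1,\tau_2]\subset I$.

Write $\tau=\tau_1+\epsilon t$ with $0\le t\le T$. By Lemma~\ref{bloch}, $\|K'\|+\sum_l\|q_l'\|\le C$. Moreover $q_l=0$ for $|l|>2m$, and for the other $l$,
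\[
l\cdot\theta(\tau)=l\cdot\theta(\tau_1)+\xi_l(\tau_1)t+O(m\epsilon T^2).
\]
We can therefore freeze the slow coefficients of \eqref{red2} at $\tau_1$, with an error $O(\gamma)$. Let $\lambda_a,\varphi_a$ be the eigenpairs of $K(\tau_1)$, and set $y_a=e^{i\lambda_at}\varphi_a^*Y$ and $q_l^{ab}=\varphi_a^*q_l(\tau_1)\varphi_b$. Then
\[
i\frac{dy_a}{dt}=\sum_{0<|l|\le2m}\sum_bq_l^{ab}\,e^{il\cdot\theta(\tau_1)}\,e^{i(\xi_l(\tau_1)+\lambda_a-\lambda_b)t}\,y_b+O(\gamma).
\]
By \eqref{exact}, the frequency $\xi_l(\tau_1)+\lambda_a-\lambda_b$ vanishes for $(l,a,b)=(-k,+,-)$ and $(k,-,+)$. All the other frequencies are bounded away from zero. For $l\notin\Z k$ this follows from \eqref{xi}. For $l\in\Z k$ it follows from \eqref{gap}, because $\lambda_\pm$ are the extreme eigenvalues.

Since $dy/dt=O(\rho+\gamma)$, an integration by parts shows that the integral of the oscillating terms is $O(\rho+\rho T(\rho+\gamma))=O(\eta)$. By \eqref{comm} and \eqref{exact}, $q_k^{-+}=q_{-k}^{+-}=g$. Hence
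\[
y(t)=y(0)-i\int_0^tGy+O(\eta),
\]
where the only nonzero entries of $G$ are $G_{+-}=\overline{G_{-+}}=g\,e^{-ik\cdot\theta(\tau_1)}$. As $\|G\|T=\pi/2$, Gronwall's lemma gives $y(T)=e^{-iGT}y(0)+O(\eta)$, and so $|y_+(T)|=|y_-(0)|+O(\eta)$. This proves \eqref{swap}, since $Y-X$, $K-H$ and $\tau_2-\tau_1$ are $O(\eta)$.

Finally, take $X(0)$ in the range of $P_+(0)$, and let $\ell_*=\max\ell$. Then $\|(\Id-P_+)X\|\le\ell_*$ at all times. Applying this at $\tau_1$ and $\tau_2$ and using \eqref{swap}, we get $1\le\ell_*^2+(\ell_*+C\eta)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Condition \eqref{tr} holds because $\beta_1+\beta_2\neq0$. For $0<\tau<1$, and with the levels ordered as $1,0,2$, the matrix $H(\tau)$ is tridiagonal with nonzero off-diagonal entries. Its spectrum is therefore simple. At the endpoints its eigenvalues are $0$ and $\pm1$. So \eqref{gap} holds. Take $J=[1/8,7/8]$. The second statement follows from Theorems~\ref{T2} and~\ref{T3}, from \eqref{dio} and from Lemma~\ref{farey}.

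For the first statement, it suffices to find a sequence $\eta\to0$ along which $N_J=N$. Let $\mathsf p_j/\mathsf q_j$ be the convergents of $\varrho=-\beta_1/\beta_2$, and set $\mathsf d_j=|\mathsf q_j\varrho-\mathsf p_j|$. We use two classical properties: $\mathsf d_{j-1}\ge\mathsf d_j+\mathsf d_{j+1}>2\mathsf d_{j+1}$, and $|l_1\varrho-l_2|\ge\mathsf d_{j-1}$ for $l\in\Z^2$ with $0<l_1<\mathsf q_j$. The first one implies that $\mathsf d_{j-1}>\sqrt2\,\mathsf d_j$ for infinitely many $j$.

For such a $j$, let $k=(\mathsf q_j,\mathsf p_j)$ and define $\eta$ by $|k\cdot\beta|=\frac32\eta|k_1-k_2|$. Then $\eta\to0$ as $j\to\infty$. Since $\xi_l=l\cdot\beta/\eta+2(2\tau-1)(l_1-l_2)$, the function $\xi_k$ vanishes at an endpoint of $J$. Hence $m_J\le|k|$.

Suppose that some $l$ with $|l|<|k|$ is $[0,1]$-resonant. We may take its coordinates positive. By \eqref{res}, the ratios $|l_1-l_2|/|l|$ and $|k_1-k_2|/|k|$ have the same nonzero limit. Thus
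\[
|l\cdot\beta|\le\eta(2|l_1-l_2|+10\Gamma)\le\big(\tfrac43+o(1)\big)|k\cdot\beta|.
\]
In particular $|l|=(1+\varrho)l_1+o(1)$. The same holds for $k$, so $l_1<\mathsf q_j$ for $j$ large. But then $|l\cdot\beta|>\sqrt2\,|k\cdot\beta|$, a contradiction. Therefore $m_{[0,1]}=m_J=|k|$, and \eqref{Nm} concludes the proof.
\end{proof}

\subsection{Single-input control with amplitude inhomogeneities}

We conclude with an application of Theorem~\ref{T1} to the multilevel chirped pulse of \cite{ABS22}. Let $H_0=\mathrm{diag}(E_1,\dots,E_n)$, and let $H_1$ be Hermitian with $(H_1)_{j,j+1}\ne0$ for all $j<n$. Let $v,\phi\in C^\infty([0,1],\R)$ satisfy $v(0)=v(1)=0$, $v>0$ on $(0,1)$, and $\phi'(0)\phi'(1)<0$.

\begin{teo}
Assume that $\beta=(E_{j+1}-E_j)_{j=1}^{n-1}$ is Diophantine of exponent $\kappa$. For $T$ large, set
\[
u(t)=2\eta\,v(t/T)\sum_{j=1}^{n-1}\cos\big(\beta_jt+\eta T\phi(t/T)\big),\qquad\eta=(\log T)^{-\kappa-1}.
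\]
Then the solution of $i\,d\psi/dt=(H_0+\varsigma uH_1)\psi$ with $\psi(0)=e_1$ satisfies
\[
\min_{\vartheta\in\R}\|\psi(T)-e^{i\vartheta}e_n\|\le C\,\frac{(\log T)^{\kappa+1}}{T},
\]
uniformly for $\varsigma$ in any compact subset of $(0,\infty)$.
\end{teo}

\begin{proof}
Set $\epsilon=1/(\eta T)$, $h_j=\phi$ and $X_a=e^{i(E_1t+\theta_1+\dots+\theta_{a-1})}\psi_a$. Then $X$ solves an equation of the form \eqref{main}, with $B(0)=B(1)=0$. The matrix $H$ is tridiagonal, with $H_{aa}=-(a-1)\phi'$ and $H_{a,a+1}=\varsigma v(H_1)_{a,a+1}$. It satisfies \eqref{gap} uniformly in $\varsigma$. The order of its diagonal entries is reversed between $\tau=0$ and $\tau=1$, so the eigenvector branch starting at $e_1$ ends at $e_n$.

By \eqref{dio}, $N\ge c\log T$, and thus $\eta^{N/2}\le T^{-2}$ for $T$ large. Estimate \eqref{est2} with $\delta=1/2$, together with Section~\ref{family}, gives $\ell(1)\le C\epsilon$.
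\end{proof}

\end{document}
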